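\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Prob}{\mathrm{Prob}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Uncertainty Principle for Three Randomized Hadamard Transforms and Fast Kashin Compression at the Optimal Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kashin compression, like many methods in quantization and sparse recovery, is analyzed with a uniformly random rotation of $\R^n$ and implemented with a few randomized Hadamard transforms. The known guarantees for this substitution that hold for all inputs at once either lose logarithmic factors or stop at sparsity about $\sqrt n$. We prove that {\em three transforms lose only a constant}. With high probability, every $s\times s$ submatrix of $HD'HDH$, where $D,D'$ are random sign matrices, has norm $\cO(\sqrt{(s/n)\log(en/s)})$, simultaneously for all $s\le n$. This is the order attained by a uniformly random rotation. Two transforms fail for every choice of signs. Consequently, random rows of the same matrix have the restricted isometry property with the optimal order of rows {\em at every sparsity}, and they form Kashin frames whose level has the optimal order in the redundancy. We obtain an exactly unbiased Kashin compressor with dimension independent variance, expected running time $\cO(n\log n)$, and a frame stored in $3n$ bits. Six transforms give Johnson--Lindenstrauss embeddings with the Gaussian order of rows for any number of points.
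\end{abstract}

\tableofcontents

\section{Introduction}

Workers in distributed training compress the vectors they exchange. Safaryan, Shulgin and Richt\'arik \cite{SSR} showed that an unbiased compressor on $\R^d$ with variance $\omega$ and $b$ bits must obey $\frac{\omega}{\omega+1}4^{b/d}\ge1$. Bounded variance therefore costs $\Omega(d)$ bits. Their Kashin Compression (KC) matches this order. It expands a vector in a tight frame of $n=\lambda d$ elements so that all coefficients are small, and rounds each coefficient separately. The message has fixed length and the decoder is linear. One frame serves all inputs, including gradients that depend on the frame through earlier iterations.

\subsection{The cost of a random frame}

The frame in \cite{SSR} consists of rows of a Haar distributed orthogonal matrix, following Kashin \cite{Kashin} and Lyubarskii and Vershynin \cite{LV}. Storing or applying it has quadratic cost, which rules it out for large models. Applications of rotations and of Kashin's representation, in federated learning \cite{Suresh,Caldas} and in model quantization \cite{Cherniuk}, use fast transforms with random signs instead.

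We call the product $HD$ of a Hadamard matrix and a random diagonal sign matrix a {\em block}. A product of three blocks is a standard replacement for a Haar matrix \cite{Andoni,Yu}. Recent work justifies a few blocks for quantizing an input that is fixed in advance \cite{BenBasat,Feng}. Kashin's property asks for more, since it concerns all vectors at once and supports of size proportional to $n$. This paper determines how many blocks it takes.

\subsection{Structured rotations}

The relevant properties are Kashin's property and the restricted isometry property (RIP). For both, the known results fall into three groups.
\begin{itemize}
\item[(i)] {\em One or two transforms.} Random rows of a Hadamard or Fourier matrix have RIP at sparsity $s$ with $\cO(s\log^2s\log n)$ rows \cite{RV,Bourgain,HR}. They give frames of polylogarithmic Kashin level \cite{GMPT,LV}. For the Hadamard matrix a logarithmic loss is necessary \cite{GMPT,BLLMR}. The bounds for random circulant matrices also lose logarithms \cite{KMR}.
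\item[(ii)] {\em Repeated blocks.} Ailon and Rauhut \cite{AR} proved that products of blocks have RIP with $\cO(s\log n)$ rows for $s$ up to slightly below $\sqrt n$. This is the closest earlier result.
\item[(iii)] {\em Other constructions.} Kac's walk gives the optimal number of rows in time $\cO(n\log n)$ when $s\le n/\mathrm{polylog}\,n$ \cite{JPSSS}. Tensor products of dense random matrices give constant Kashin level in time $n^{1+\gamma}$, with level and redundancy that grow as $\gamma\to0$ \cite{IS}.
\end{itemize}
Table~\ref{tab} compares the guarantees for Haar matrices and for Hadamard-type transforms.

\begin{table}[t]
\caption{Rows sufficient for RIP at sparsity $s$ and constant accuracy, Kashin level at redundancy $2$, and cost of one multiplication.}
\label{tab}
\begin{center}\small
\begin{tabular}{lcccc}
\toprule
Matrix & RIP rows & Range of $s$ & Kashin level & Time\\
\midrule
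Haar \cite{Kashin,LV,SSR} & $s\log(en/s)$ & all & $\cO(1)$ & $n^2$\\
One block \cite{HR,GMPT} & $s\log^2s\log n$ & all & $\mathrm{polylog}\,n$ & $n\log n$\\
Repeated blocks \cite{AR} & $s\log n$ & below $\sqrt n$ & --- & $n\log n$\\
\textbf{Three blocks (new)} & $s\log(en/s)$ & all & $\cO(1)$ & $n\log n$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Contributions}

{\bf Uncertainty Principle.} We prove that all square submatrices of a three-block rotation are as small, up to a constant, as those of a Haar matrix (Theorem~\ref{thm:up}). The proof uses only that the transforms are orthogonal with entries $\cO(n^{-1/2})$. We also show that two Hadamard blocks never suffice (Theorem~\ref{thm:two}).

{\bf Restricted Isometry.} We deduce RIP with $\cO(\epsilon^{-2}s\log(en/s))$ random rows for all sparsities $s$ and accuracies $\epsilon$ (Theorem~\ref{thm:rip}). With six blocks, $\cO(\epsilon^{-2}\log N)$ rows embed any $N$ points (Theorem~\ref{thm:jl}).

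{\bf Fast Kashin Compression.} We construct tight frames with $\cO(n\log n)$ multiplication whose Kashin level is within a constant of the best possible for any tight frame (Theorem~\ref{thm:kc}). The resulting compressor sends one bit per coefficient and is exactly unbiased.

\section{Uncertainty principle for structured rotations}\label{sec:up}

The principle behind KC is of the kind studied in harmonic analysis: a vector and its rotation cannot both be concentrated on few coordinates. For a matrix $Q$, let $Q_{S,T}$ be the submatrix with rows in $S$ and columns in $T$. An uncertainty principle (UP) is an upper bound on the operator norms $\|Q_{S,T}\|$. Put
\[
\psi(s)=s\log\frac{en}{s},\qquad \rho(s)=\sqrt{\frac{\psi(s)}{n}},\qquad 1\le s\le n.
\]
Both functions are increasing. For a Haar matrix, the largest $s\times s$ submatrix has norm of order $\rho(s)$. The $s$ largest entries of a single column already have this size.

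\subsection{UP for three blocks}

\begin{definition}[Flat matrices]
A real orthogonal $n\times n$ matrix is $\kappa$-flat if all its entries are at most $\kappa/\sqrt n$ in absolute value.
\end{definition}

The normalized Walsh--Hadamard matrix is $1$-flat. The discrete cosine and Hartley transforms are $\sqrt2$-flat and exist for every $n$. All three can be applied in $\cO(n\log n)$ operations.

\begin{definition}[Three-block rotation]
Let $H_1,H_2,H_3$ be fixed $\kappa$-flat matrices. Let $D,D'$ be diagonal matrices whose $2n$ diagonal entries are independent uniform signs. The three-block rotation is
\[
Q=H_3D'H_2DH_1 .
\]
\end{definition}

The matrix used in practice has one more sign matrix on the right. We omit it because it does not change the norm of any submatrix.

Throughout, $n\ge2$, and $\beta\ge1$ is a fixed confidence parameter. The letters $C,c$ denote positive constants that depend only on $\kappa$ and $\beta$.

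\begin{theorem}\label{thm:up}
With probability at least $1-n^{-\beta}$, for all $1\le s\le n$ and all sets $S,T$ of size at most $s$,
\begin{equation}\label{eq:up}
\|Q_{S,T}\|\le C\sqrt{\frac sn\log\frac{en}{s}} .
\end{equation}
\end{theorem}

Taking $s$ proportional to $n$ gives Kashin's theorem on two orthonormal bases, now with a fast change of basis.

\begin{corollary}\label{cor:split}
If \eqref{eq:up} holds, then $\|x\|_1+\|Qx\|_1\ge c\sqrt n\,\|x\|_2$ for all $x\in\R^n$.
\end{corollary}

\subsection{Failure of UP for two blocks}

\begin{theorem}\label{thm:two}
Let $H$ be the normalized Walsh--Hadamard matrix of order $n=2^k$. For every diagonal sign matrix $D$ there is $x\ne0$ with at most $3n/\log_2n$ nonzero entries such that $HDHx=\pm x$.
\end{theorem}

Thus $HDH$ has a submatrix of size $o(n)$ and norm $1$. Both Theorem~\ref{thm:up} and Corollary~\ref{cor:split} fail for it, so three is the exact number of Hadamard blocks they require. The example uses indicators of subspaces of $\mathbb F_2^k$, as do the lower bounds for one block \cite{GMPT,BLLMR}.

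\subsection{Outline of the proof}

For sparse unit vectors $x,z$, put $u=H_1x$ and $w=H_3^\top z$. Then
\[
\ip{z}{Qx}=\ip{Du}{H_2^\top D'w}.
\]
A union bound over $x,z$ would need failure probability $e^{-C\psi(s)}$ for each pair. This is not available. In the Hadamard case $u$ and $w$ may have only $\sqrt n$ nonzero entries each, and then only $2\sqrt n$ signs matter. We split $u$ and $w$ according to the size of their entries.

Entries below $\rho(s)^{-100}/\sqrt n$ are handled by chaining. Following \cite{RV,Bourgain,HR}, we use Maurey's empirical method to approximate $u$ and $w$ uniformly outside a small exceptional set. This loses powers of $\log(1/\rho(s))$. With two sign matrices, every term that carries such a loss also gains a power of $\rho(s)$. A gain from two layers of signs also drives the argument of \cite{AR}.

The larger entries are the main difficulty. They occupy an unbounded number of scales, and the individual scales do not give summable bounds. We regard the maximizing pair $(x,z)$ as a random variable and reveal a short sketch of it at each scale. This splits $Du$ and $D'w$ into predictable parts and innovations. The innovations are almost uncorrelated, in the spirit of correlation rounding \cite{BRS}. The predictable parts are small because a short sketch cannot predict many signs. Lemma~\ref{lem:multi} proves this for all scales together, with no loss in their number.

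\section{Restricted isometry and dimension reduction}\label{sec:rip}

Let $\Omega$ be a uniformly random subset of $\{1,\dots,n\}$ of size $m$, independent of all signs. For a matrix or a vector, the subscript $\Omega$ selects the rows in $\Omega$. Set
\[
A=\sqrt{n/m}\;Q_\Omega .
\]

\begin{theorem}\label{thm:rip}
Let $0<\epsilon<1$ and $C\epsilon^{-2}s\log(en/s)\le m\le n$. With probability at least $1-2n^{-\beta}$, every $x$ with at most $s$ nonzero entries satisfies
\[
(1-\epsilon)\|x\|_2^2\le\|Ax\|_2^2\le(1+\epsilon)\|x\|_2^2 .
\]
\end{theorem}

This is the order of rows used by a Gaussian matrix. For a small fixed $\epsilon$, no matrix has RIP with fewer rows, up to a constant factor \cite[Chapter 10]{FR}.

Krahmer and Ward \cite{KW} showed that random column signs turn an RIP matrix into a Johnson--Lindenstrauss map. Applied to Theorem~\ref{thm:rip}, their result leaves a factor $\log(en/\log N)$ in the number of rows needed for $N$ points. Using their randomization twice removes this factor.

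\begin{theorem}\label{thm:jl}
Let $X\subset\R^n$ be a fixed set of $N$ unit vectors. Let $0<\epsilon,\eta<1$ and $C\epsilon^{-2}\log(2N/\eta)\le m\le n$. Let $D_1,D_2$ be further independent sign matrices. With probability at least $1-\eta-3n^{-\beta}$,
\[
\big|\,\|AD_2QD_1x\|_2^2-1\big|\le\epsilon\qquad\text{for all }x\in X.
\]
\end{theorem}

\section{Compression with fast Kashin frames}\label{sec:kc}

\subsection{The frame}

A $d\times n$ matrix $U$ with $UU^\top=I_d$ is a tight frame of redundancy $\lambda=n/d$. It has {\em Kashin level} $K$ if every $x\in\R^d$ can be written as $x=Ua$ with $\|a\|_\infty\le K\|x\|_2/\sqrt n$. As in \cite{SSR}, $\U(\omega)$ denotes the class of randomized maps with $\E\,\cC(x)=x$ and $\E\|\cC(x)-x\|_2^2\le\omega\|x\|_2^2$ for all $x$.

Take $m=n-d$ in Section~\ref{sec:rip}, and let $U$ consist of the $d$ rows of $Q$ outside $\Omega$. Then $UU^\top=I_d$ and $UA^\top=0$. The frame is determined by $D$, $D'$ and $\Omega$, which take $3n$ bits. Define
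\[
K_\lambda=\sqrt{\frac{\lambda}{\lambda-1}\log\frac{e\lambda}{\lambda-1}},\qquad
s=\left\lfloor\frac{c_0m}{\log(en/m)}\right\rfloor,
\]
where $c_0>0$ is a sufficiently small constant.

\subsection{Computing and quantizing the coefficients}

Let $T_t$ clip each entry of a vector to $[-t,t]$. Algorithm~\ref{alg} modifies the truncation scheme of \cite{LV} in two ways. First, the clipped excess is spread out by $I-A^\top A$, as in iterative thresholding \cite[Chapter 6]{FR}. This makes the convergence rate independent of $\lambda$. Second, the iteration stops at a random time and is reweighted, a standard way to remove truncation bias \cite{RG}.

\begin{algorithm}[h]
\caption{Fast Kashin Compression}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $x\in\R^d\setminus\{0\}$. (The zero vector is mapped to zero.)
\STATE Draw an integer $J\ge0$ with $\Prob(J\ge j)=2^{-j}$. Set $r_0=U^\top x$ and $M=\|x\|_2/\sqrt s$.
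\FOR{$j=0,\dots,J$}
\STATE $c_j=T_{4^{-j}M}\,r_j$
\STATE {\bf if} $j<J$ {\bf then} $r_{j+1}=(I-A^\top A)(r_j-c_j)$
\ENDFOR
\STATE Set $\hat a=\sum_{j\le J}2^jc_j$. Draw independent signs $\sigma_i$ with means $\hat a_i/(2M)$.
\STATE {\bf Send} $M$ and $\sigma$. {\bf Decode} $\cC(x)=2M\,U\sigma$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:kc}
Suppose $n-d\ge C\log n$. With probability at least $1-2n^{-\beta}$ over the frame:
\begin{itemize}
\item[(i)] $U$ has Kashin level $CK_\lambda$;
\item[(ii)] for every $x$, Algorithm~\ref{alg} is unbiased and always satisfies $\|\cC(x)\|_2\le CK_\lambda\|x\|_2$. In particular, $\cC\in\U(C^2K_\lambda^2)$.
\end{itemize}
The message consists of $n$ bits and one scalar. Encoding and decoding together use four multiplications by $Q$ or $Q^\top$ in expectation. Conversely, no $d\times n$ tight frame has Kashin level below $cK_\lambda$.
\end{theorem}

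The last assertion is the Garnaev--Gluskin lower bound \cite{GG}. As $\lambda\to1$, the variance bound in (ii) has order $(\lambda-1)^{-1}\log\frac1{\lambda-1}$. The bound in \cite{SSR} has order $(\lambda-1)^{-4}$.

\begin{remark}
The constants produced by our proof are large, and we have not tried to optimize them. The frames are random, so the theorem does not give the explicit construction whose absence is noted in \cite{SSR}.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AR} N. Ailon and H. Rauhut. Fast and RIP-optimal transforms. {\em Discrete Comput. Geom.}, 2014.
\bibitem{Andoni} A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn and L. Schmidt. Practical and optimal LSH for angular distance. {\em NeurIPS}, 2015.
\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. {\em FOCS}, 2011.
\bibitem{BenBasat} R. Ben-Basat, W. Kuszmaul, M. Mitzenmacher, A. Portnoy and S. Vargaftik. Quantizing with randomized Hadamard transforms: efficient heuristic now proven. arXiv:2605.06014, 2026.
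\bibitem{BLLMR} J. B{\l}asiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. {\em FOCS}, 2019.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. {\em Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Bourgain} J. Bourgain. An improved estimate in the restricted isometry problem. {\em Geometric Aspects of Functional Analysis}, 2014.
\bibitem{Caldas} S. Caldas, J. Kone\v{c}n\'y, H. B. McMahan and A. Talwalkar. Expanding the reach of federated learning by reducing client resource requirements. arXiv:1812.07210, 2018.
\bibitem{Cherniuk} D. Cherniuk, A. Rudikov, B. Kashin and I. Oseledets. Structured transforms for low-overhead quantization of language models. arXiv:2609.11687, 2026.
\bibitem{Feng} Y. Feng, P. Indyk, M. Kapralov, D. Krachun and B. Prokhorov. DASHQuant: provable quantization with a single randomized Hadamard transform. arXiv:2605.13810, 2026.
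\bibitem{FR} S. Foucart and H. Rauhut. {\em A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{GG} A. Garnaev and E. Gluskin. On widths of the Euclidean ball. {\em Dokl. Akad. Nauk SSSR}, 1984.
\bibitem{GMPT} O. Gu\'edon, S. Mendelson, A. Pajor and N. Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. {\em Rev. Mat. Iberoam.}, 2008.
\bibitem{HR} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. {\em SODA}, 2016.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. {\em J. Amer. Statist. Assoc.}, 1963.
\bibitem{IS} P. Indyk and S. Szarek. Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction. {\em RANDOM}, 2010.
\bibitem{JPSSS} V. Jain, N. Pillai, A. Sah, M. Sawhney and A. Smith. Fast and memory-optimal dimension reduction using Kac's walk. {\em Ann. Appl. Probab.}, 2022.
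\bibitem{Kashin} B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. {\em Izv. Akad. Nauk SSSR Ser. Mat.}, 1977.
\bibitem{KMR} F. Krahmer, S. Mendelson and H. Rauhut. Suprema of chaos processes and the restricted isometry property. {\em Comm. Pure Appl. Math.}, 2014.
\bibitem{KW} F. Krahmer and R. Ward. New and improved Johnson--Lindenstrauss embeddings via the restricted isometry property. {\em SIAM J. Math. Anal.}, 2011.
\bibitem{LV} Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. {\em IEEE Trans. Inform. Theory}, 2010.
\bibitem{Maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. {\em ALT}, 2016.
\bibitem{RG} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. {\em Oper. Res.}, 2015.
\bibitem{SSR} M. Safaryan, E. Shulgin and P. Richt\'arik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. arXiv:2002.08958, 2020.
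\bibitem{Suresh} A. T. Suresh, F. X. Yu, S. Kumar and H. B. McMahan. Distributed mean estimation with limited communication. {\em ICML}, 2017.
\bibitem{Yu} F. X. Yu, A. T. Suresh, K. Choromanski, D. Holtmann-Rice and S. Kumar. Orthogonal random features. {\em NeurIPS}, 2016.
\end{thebibliography}

\appendix
\part*{Appendix}

\section{Proofs for Section \ref{sec:up}}

\subsection{Notation and standard facts}

We write $a\lesssim b$ for $a\le Cb$. The entrywise product is $\circ$. Absolute values of vectors and inequalities between vectors are entrywise. The diagonals of $D,D'$ are $\eps,\eps'$.

Let $R_tv=v-T_tv$. The function $\|R_tv\|_2$ is the distance from $v$ to the cube $[-t,t]^n$, so it is convex and $1$-Lipschitz. If $\|v\|_2\le1$, then $R_tv$ has at most $t^{-2}$ nonzero entries and $\|R_tv\|_1\le1/t$.

Let $\Sigma_s$ be the set of vectors in the unit ball with at most $s$ nonzero entries. Let $\|y\|_{[s]}=\max_{z\in\Sigma_s}\ip yz$ be the Euclidean norm of the $s$ largest entries of $|y|$. For each support of size $s$, fix a symmetric $\frac14$-net of its unit sphere with at most $2\cdot9^s$ points. Let $\cX_s$ be the union of these nets, so that $\log|\cX_s|\le4\psi(s)$. The maximum absolute value of a linear, bilinear or quadratic form over $\Sigma_s$ is at most twice that over $\cX_s$.

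We use three standard facts.

\medskip\noindent{\bf (F1) Convex concentration} \cite[Theorem 6.10]{BLM}. If $f:\R^n\to\R$ is convex and $L$-Lipschitz, then $\Prob(f(\eps)>\E f+t)\le e^{-t^2/8L^2}$. Hence, for a finite family $\cF$ of such functions,
\[
\E\max_{f\in\cF}\,(f(\eps)-\E f)_+\lesssim L\sqrt{\log(2|\cF|)} .
\]
In particular, $\E\max_{v\in V}|\ip\eps v|\lesssim\sqrt{\log(2|V|)}\,\max_{v\in V}\|v\|_2$ for finite $V$.

\medskip\noindent{\bf (F2) Vector contraction} \cite{Maurer}. Let $h_i$ and $f_{ik}$ be real functions on a finite set. Suppose that $|h_i(\theta)-h_i(\theta')|^2\le\sum_k|f_{ik}(\theta)-f_{ik}(\theta')|^2$ for all $i,\theta,\theta'$. Then
\[
\E\max_\theta\sum_i\eps_ih_i(\theta)\le\sqrt2\,\sum_k\E\max_\theta\sum_i\eps_if_{ik}(\theta).
\]

\noindent{\bf (F3) Tail integration.} If $\Prob(|Z|>r)\le2e^{-r^2/2\sigma^2}$ for all $r>0$, then $\E(|Z|-t)_+^2\le4\sigma^2e^{-t^2/2\sigma^2}$ for all $t\ge0$.

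\subsection{Three lemmas on one flat matrix}

Fix $s$ and write $\rho=\rho(s)$. In this subsection $H$ is any $\kappa$-flat matrix. The first lemma is Maurey's empirical method.

\begin{lemma}\label{lem:maurey}
Let $\Lambda,\delta>0$ and $q\ge1$. Let $k\ge4\kappa^2q\Lambda^2/(n\delta^2)$ be an integer. There is a set $\cN$ with $\log|\cN|\le k\log(e+2en/k)$ such that every $y$ with $\|y\|_1\le\Lambda$ has an approximant $v\in\cN$ satisfying
\[
\|R_\delta(Hy-v)\|_2\le\delta\sqrt n\,e^{-q}.
\]
\end{lemma}

\noindent{\em Proof.} The vector $y$ is the mean of a distribution on the $2n+1$ points consisting of $0$ and the standard basis vectors multiplied by $\pm\Lambda$. Let $\bar y$ be the average of $k$ independent samples. Let $\cN$ be the set of possible values of $H\bar y$, so that $|\cN|\le\binom{2n+k}{k}$.

Each entry of $H\bar y$ is an average of $k$ independent variables bounded by $\kappa\Lambda/\sqrt n$. By Hoeffding's inequality, (F3) applies to each entry of $Hy-H\bar y$ with $\sigma^2=\delta^2/4q$. Thus $\E\|R_\delta(Hy-H\bar y)\|_2^2\le n\delta^2e^{-2q}$. \hfill$\square$

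\medskip
The next lemma bounds a sum over many scales. The term $\rho$ appears only once in the bound.

\begin{lemma}\label{lem:multi}
Let $\Xi$ be a finite family of sequences $(\xi_1,\dots,\xi_r)$, where $r\le n$. Suppose each sequence consists of disjointly supported vectors with $\sum_a\|\xi_a\|_2^2\le1$. Let $\gamma_a>0$ and $P_a\ge\log(en)$ be numbers such that, for every $a$:
\begin{itemize}
\item[(a)] $\|\xi_a\|_\infty\le\gamma_a$ for all sequences in $\Xi$;
\item[(b)] $\sum_{b>a}\xi_b$ has at most $P_a$ nonzero entries for all sequences in $\Xi$;
\item[(c)] the tail $(\xi_a,\dots,\xi_r)$ takes at most $e^{P_a}$ values over $\Xi$.
\end{itemize}
Then
\begin{equation}\label{eq:multi}
\E\max_{\Xi}\Big\|H^\top D\sum_a\xi_a\Big\|_{[s]}\lesssim\rho+\sum_a\gamma_a\sqrt{P_a}.
\end{equation}
Moreover, $\E\|H^\top D\xi\|_{[s]}\lesssim\rho\|\xi\|_2$ for every fixed vector $\xi$.
\end{lemma}

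\noindent{\em Proof.} Let $g$ be a standard Gaussian vector. For $y\in\R^n$ and $\nu\ge0$ define
\[
G(y,\nu)=\inf_{t\ge0}\Big\{t\sqrt s+\Big(\E_g\big\|R_t\big(y+\kappa\sqrt{\pi\nu/2n}\;g\big)\big\|_2^2\Big)^{1/2}\Big\}.
\]
The expression in braces is jointly convex in $(t,y)$ and $1$-Lipschitz in $y$. So $G$ is convex and $1$-Lipschitz in $y$. Also
\begin{equation}\label{eq:Gends}
\|y\|_{[s]}\le G(y,0),\qquad G(0,2)\lesssim\rho .
\end{equation}
The first inequality follows from $y=T_ty+R_ty$. For the second, use (F3) with $\sigma^2=\pi\kappa^2/n$ and $t=\sigma\sqrt{2\log(en/s)}$.

We claim that, for fixed $y$ and $\xi$,
\begin{equation}\label{eq:smooth}
\E\,G(y+H^\top D\xi,\nu)\le G(y,\nu')\qquad\text{whenever }\nu'\ge\nu+\|\xi\|_2^2 .
\end{equation}
Fix $t$ and move the expectation over $\eps$ inside the square root by Jensen's inequality. What remains is a sum of expectations of convex functions of single entries. For independent standard Gaussians $g_i'$, we have $\eps_i=\E[\sqrt{\pi/2}\,\eps_i|g_i'|\mid\eps]$. Hence the entry $\sum_iH_{ij}\xi_i\eps_i$ is dominated in convex order by a centered Gaussian of variance
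\[
\frac\pi2\sum_iH_{ij}^2\xi_i^2\le\frac{\pi\kappa^2(\nu'-\nu)}{2n}.
\]
Increasing this variance only increases expectations of convex functions. Taking the infimum over $t$ proves \eqref{eq:smooth}. With $\xi=0$, it shows that $G$ is nondecreasing in $\nu$. With $y=0$ and $\nu=0$, it gives the last assertion of the lemma by homogeneity.

For a sequence in $\Xi$ put
\[
y_a=H^\top D\sum_{b\ge a}\xi_b,\qquad \nu_a=\frac1n\sum_{b<a}\big\lceil n\|\xi_b\|_2^2\big\rceil .
\]
Then $\nu_1=0$, $y_{r+1}=0$, and every $\nu_a$ is a multiple of $1/n$ in $[0,2]$. Let $\cF_a$ consist of the functions
\[
\eps\mapsto G(H^\top\zeta+H^\top D\xi_a,\nu).
\]
Here $(\xi_a,\dots,\xi_r)$ ranges over all tails, $\zeta$ ranges over all entrywise sign changes of $\sum_{b>a}\xi_b$, and $\nu$ ranges over the multiples of $1/n$ in $[0,2]$. This family is deterministic. Its members are convex and $\gamma_a$-Lipschitz, and $|\cF_a|\le e^{P_a}2^{P_a}(2n+1)$. By (F1), the variable $Z_a=\max_{f\in\cF_a}(f-\E f)_+$ has mean $\lesssim\gamma_a\sqrt{P_a}$.

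Whatever the value of $\eps$, the vector $D\sum_{b>a}\xi_b$ is one of the allowed $\zeta$. Therefore \eqref{eq:smooth} gives, pointwise and for every sequence,
\[
G(y_a,\nu_a)\le G(y_{a+1},\nu_{a+1})+Z_a .
\]
Summing over $a$ and using \eqref{eq:Gends} proves \eqref{eq:multi}. \hfill$\square$

\begin{lemma}\label{lem:clip}
For every finite $V\subset\R^n$ and $t>0$,
\[
\E\max_{x\in\cX_s,\,v\in V}|\ip{DT_tHx}{v}|\lesssim\rho\max_{v\in V}\|v\|_2+\sqrt{\log(2|V|)}\;\max_{v\in V}\min\{t\|v\|_2,\|v\|_\infty\}.
\]
\end{lemma}

\noindent{\em Proof.} The absolute value can be dropped, since $\cX_s$ is symmetric and $T_t$ is odd. Let $f_v(\eps)=\max_x\ip{\eps}{v\circ T_tHx}$. Clipping is $1$-Lipschitz, so (F2) and Lemma~\ref{lem:multi} give
\[
\E f_v\le\sqrt2\,\E\|H^\top Dv\|_{[s]}\lesssim\rho\|v\|_2 .
\]
The function $f_v$ is convex with Lipschitz constant at most $\min\{t\|v\|_2,\|v\|_\infty\}$. Apply (F1). \hfill$\square$

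\subsection{Proof of Theorem \ref{thm:up}: UP for three blocks}

It suffices to prove \eqref{eq:up} for one $s$ with failure probability $n^{-\beta-1}$. Since $\|Q_{S,T}\|\le1$, we may assume that $\rho=\rho(s)$ is below a sufficiently small constant $\rho_0$. Put $\ell=\log(1/\rho)$. From the definition of $\rho$,
\begin{equation}\label{eq:mu}
\rho^4/4\le s/n\le\rho^2,\qquad 2\ell\,s/n\le\rho^2 .
\end{equation}
From now on, $H=H_2^\top$ and
\[
u=H_1x,\qquad w=H_3^\top z,\qquad B(u,w)=\ip{Du}{HD'w}=\ip z{Qx}.
\]
An unlabelled maximum is over $x,z\in\cX_s$. The number of these pairs is at most $e^{8\rho^2n}$. We must show that $\max|B(u,w)|\lesssim\rho$.

Flatness gives $\|u\|_\infty,\|w\|_\infty\le\kappa\sqrt{s/n}$. The setting is symmetric under exchanging $(u,D,H)$ with $(w,D',H^\top)$.

\subsubsection{Entries of moderate size}

\begin{proposition}\label{prop:mod}
If $0<t,t'\le\rho^{-100}/\sqrt n$, then $\E\max|B(T_tu,T_{t'}w)|\lesssim\rho$.
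\end{proposition}

\noindent{\em Proof.} We may assume $t,t'\le\kappa\sqrt{s/n}$, since clipping at a higher level has no effect. Put
\[
\delta_j=\frac{2^j\rho^{-1/4}}{\sqrt n},\qquad p_j=\frac{\ell^2\rho^2}{\delta_j^2},\qquad\text{so that}\qquad
\delta_j\sqrt{p_j}=\ell\rho,\qquad\sqrt{p_0/n}=\ell\rho^{5/4}.
\]

{\bf Step 1: decomposition.} Let $J\ge0$ be the least index with $\delta_J\ge t$. Then $J\lesssim\ell$, and $p_j\ge1$ for $j<J$. For $j<J$, apply Lemma~\ref{lem:maurey} to $H_1$ with $\Lambda=\sqrt s$, $\delta=\delta_j$, $q=102\ell$ and the least admissible $k$. We have
\[
\frac{s}{n\delta_j^2}\le k\lesssim\frac{\ell\rho^2}{\delta_j^2},
\]
and so $n/k\le4\rho^{-204}$ by \eqref{eq:mu}. The resulting set therefore has at most $e^{Cp_j}$ elements. For each $x$, fix an approximant $v_j$ in it. Then
\[
|u-v_j|\le\delta_j+e_j,\qquad\text{where }e_j\ge0\text{ and }\|e_j\|_2\le\rho^2 .
\]
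Set $\pi_j=T_tR_{\delta_j}v_j$ for $j<J$, and $\pi_J=e_J=0$. For all $j\le J$,
\[
|\pi_j|\le|u|+e_j,\qquad |T_tu-\pi_j|\le2\delta_j+e_j .
\]
Define
\[
u^\flat=T_{2\delta_0}(T_tu-\pi_0),\qquad\Delta_j=T_{6\delta_j}(\pi_j-\pi_{j+1}),\qquad u^\sharp=\sum_{j<J}\Delta_j .
\]
Each of these clippings removes a vector of norm at most $2\rho^2$. Telescoping gives
\begin{equation}\label{eq:dec}
T_tu=u^\flat+u^\sharp+e,\qquad\|e\|_2\lesssim\ell\rho^2 .
\end{equation}
The vectors $u^\flat$ and $\Delta_j$ have norm at most $4$. By \eqref{eq:dec}, also $\|u^\sharp\|_2\lesssim1$. As $x$ varies, $\Delta_j$ takes at most $e^{Cp_j}$ values. The whole sequence $(\Delta_j)$ takes at most $e^{Cp_0}$ values, because the $p_j$ decrease geometrically.

Decompose $T_{t'}w$ in the same way into $w^\flat$, $w^\sharp=\sum_k\Delta_k'$ and an error. The two errors change $B$ by $\cO(\ell\rho^2)$. Four terms remain.

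{\bf Step 2: the term $B(u^\flat,w^\flat)$.} It equals $\ip{\eps}{W\eps'}$, where $W=\mathrm{diag}(u^\flat)\,H\,\mathrm{diag}(w^\flat)$. We have $\|W\|_F\lesssim n^{-1/2}$ by flatness, and $\|W\|\le4\delta_0^2$. Apply (F1) first in $\eps$ and then in $\eps'$, using $\E\|W\eps'\|_2\le\|W\|_F$:
\[
\E\max|B(u^\flat,w^\flat)|\lesssim\rho\sqrt n\;\E\max\|W\eps'\|_2
\lesssim\rho\sqrt n\,\big(n^{-1/2}+\delta_0^2\rho\sqrt n\big)=\rho+\rho^{3/2}.
\]

{\bf Step 3: the term $B(u^\sharp,w^\sharp)$.} Put $y_k=HD'\Delta_k'$. For fixed $\Delta_k'$, each entry of $y_k$ is subgaussian with variance parameter $\cO(1/n)$. By (F3), there is $\theta=C\sqrt{\ell/n}$ such that $\E\|R_\theta y_k\|_2\le\rho$. The function $\eps'\mapsto\|R_\theta y_k\|_2$ is convex and $6\delta_k$-Lipschitz. So (F1) gives
\[
\E Y_k\lesssim\rho+\delta_k\sqrt{p_k}\lesssim\ell\rho,\qquad\text{where }Y_k=\max\|R_\theta y_k\|_2 .
\]

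Let $j\le k$ and condition on $D'$. We have $B(\Delta_j,\Delta_k')=\ip\eps{\Delta_j\circ y_k}$ and $\|\Delta_j\circ y_k\|_2\lesssim\theta+\delta_jY_k$. Since $p_k\le p_j$, there are at most $e^{Cp_j}$ such vectors. Therefore
\[
\E\max|B(\Delta_j,\Delta_k')|\lesssim\sqrt{p_j}\,(\theta+\delta_j\ell\rho)\lesssim\ell^2\rho^{5/4}.
\]
The case $j>k$ is symmetric. Summing over the $\cO(\ell^2)$ pairs gives $\cO(\ell^4\rho^{5/4})$.

{\bf Step 4: the mixed terms.} By symmetry it suffices to treat $B(u^\flat,w^\sharp)$. Write $HD'w^\sharp=f+h$, where
\[
f=\sum_kT_\theta y_k,\qquad h=\sum_kR_\theta y_k .
\]
Let $Y=\sum_kY_k$, so that $\E Y\lesssim\ell^2\rho$. Then
\[
\|h\|_2\le Y,\qquad\|f\|_2\lesssim1+Y,\qquad\|f\|_\infty\lesssim\ell^{3/2}/\sqrt n .
\]
Given $D'$, the vector $f$ takes at most $e^{Cp_0}$ values. By \eqref{eq:dec},
\[
B(u^\flat,w^\sharp)=\ip{Du^\flat}{h}+\ip{DT_tu}{f}-\ip{Du^\sharp}{f}-\ip{De}{f}.
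\]
We bound these four terms conditionally on $D'$. The second line below uses Lemma~\ref{lem:clip}, and the first and third use (F1):
\begin{align*}
\E_\eps\max|\ip{Du^\flat}{h}|&\lesssim\rho\sqrt n\,\delta_0Y=\rho^{3/4}Y,\\
\E_\eps\max|\ip{DT_tu}{f}|&\lesssim\rho(1+Y)+\ell^{3/2}\sqrt{p_0/n},\\
\E_\eps\max|\ip{Du^\sharp}{f}|&\lesssim\ell^{3/2}\sqrt{p_0/n},\\
\max|\ip{De}{f}|&\lesssim\ell\rho^2(1+Y).
\end{align*}
After averaging over $D'$, the total over all steps is $\cO(\rho+\ell^4\rho^{5/4})=\cO(\rho)$. \hfill$\square$

\subsubsection{Large entries}

In this part assume $n^{-1/200}<\rho\le\rho_0$. In particular, $n$ is large. Define
\[
L_1=\rho^{-20},\qquad L_{a+1}=L_a^{1.1},\qquad\tau_a=L_a/\sqrt n .
\]
Let $r$ be the largest index with $L_r\le n^{1/3}$. Then $3\le r\le n$. Since $\rho_0$ is small,
\begin{equation}\label{eq:geo}
\sum_{b\ge a}L_b^{-\alpha}\le2L_a^{-\alpha}\qquad\text{for all }a\ge1\text{ and }\alpha\ge0.1 .
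\end{equation}
Split $u=u_0+\dots+u_r$, where
\[
u_0=T_{\tau_1}u,\qquad u_a=T_{\tau_{a+1}}u-T_{\tau_a}u\quad(1\le a<r),\qquad u_r=R_{\tau_r}u .
\]
Split $w$ in the same way. In each coordinate all pieces have the same sign, so any sum of pieces has norm at most $1$. Moreover,
\begin{equation}\label{eq:band}
\|u_a\|_\infty\le\tau_{a+1}\quad(a<r),\qquad\sum_{b\ge a}\|u_b\|_1\le\sqrt n/L_a\quad(a\ge1).
\end{equation}

\begin{proposition}\label{prop:large}
Let $\bar u=\sum_{a=1}^{r-1}u_a$ and $\bar w=\sum_{a=1}^{r-1}w_a$. Then $\E\max|B(\bar u,\bar w)|\lesssim\rho$.
\end{proposition}

\noindent{\em Proof.} All indices $a,b$ in this proof lie in $\{1,\dots,r-1\}$. For each value of $(\eps,\eps')$, choose a pair $(x,z)$ that maximizes $B(\bar u,\bar w)$. By symmetry of $\cX_s$, it also maximizes the absolute value. The vectors $u_a,w_a$ are now random variables on a finite probability space, and we must bound $\E B(\bar u,\bar w)$.

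{\bf Step 1: sketches.} Fix $a$ and write $L=L_a$. Apply Lemma~\ref{lem:maurey} to $H$ and to $H^\top$ with
\[
\Lambda=\sqrt n/L,\qquad\delta=L^{0.6}/\sqrt n,\qquad q=\log L,\qquad k=\lceil n/L^3\rceil\le2n/L^3 .
\]
This $k$ is admissible because $4\kappa^2\log L\le L^{0.2}$. By \eqref{eq:band}, we can choose approximants
\[
V_a\ \text{ of }\ HD'\sum_{b\ge a}w_b,\qquad V_a'\ \text{ of }\ H^\top D\sum_{b>a}u_b .
\]
Each approximant takes at most $\exp(CnL^{-3}\log L)$ values. Each approximation error is the sum of a vector with entries at most $L^{0.6}/\sqrt n$ and a vector of norm at most $L^{-0.4}$.

Let $\cG_a$ be the $\sigma$-algebra generated by all $V_b,V_b'$ with $b\ge a$. Thus $\cG_{a+1}\subset\cG_a$. Put\[
P_a=nL_a^{-2.8}\ge n^{1/15}.
\]
By \eqref{eq:geo}, $\cG_a$ has at most $e^{P_a/2}$ atoms. Define the predictable parts and the innovations by
\[
m_a=\E[Du_a\mid\cG_a],\quad d_a=Du_a-m_a,\qquad
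m_a'=\E[D'w_a\mid\cG_a],\quad d_a'=D'w_a-m_a' .
\]
Conditional expectation preserves pointwise norm bounds, so
\begin{equation}\label{eq:mband}
\|m_a\|_\infty\le\tau_{a+1},\qquad\|m_a\|_1\le\sqrt n/L_a,\qquad\|m_a\|_2\le1 .
\end{equation}

{\bf Step 2: the innovations are almost uncorrelated.} We have $\E[d_a\mid\cG_a]=0$. The vector $V_a$ and all $m_b'$ with $b\ge a$ are $\cG_a$-measurable. Hence
\[
\E\Big\langle d_a,H\sum_{b\ge a}d_b'\Big\rangle=\E\Big\langle d_a,\,HD'\sum_{b\ge a}w_b-V_a\Big\rangle .
\]
Since $\|d_a\|_1\le2\sqrt n/L_a$ and $\|d_a\|_2\le2$, the right side has absolute value at most $4L_a^{-0.4}$. The same argument with $V_b'$ bounds $|\E\ip{H^\top\sum_{a>b}d_a}{d_b'}|$ by $4L_b^{-0.4}$. Every pair $(a,b)$ occurs in exactly one of these expressions. Therefore
\begin{equation}\label{eq:inn}
\Big|\E\Big\langle\sum_ad_a,\,H\sum_bd_b'\Big\rangle\Big|\le16L_1^{-0.4}\lesssim\rho .
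\end{equation}

{\bf Step 3: making the predictable parts disjoint.} Let $E_a$ be the set of coordinates where $|m_a|>L_a^{0.8}/\sqrt n$. By \eqref{eq:mband}, $|E_a|\le nL_a^{-1.8}$. Since $1.8\cdot1.1^5>2.89$,
\begin{equation}\label{eq:supp}
\Big|\bigcup_{b\ge a+5}E_b\Big|\le2nL_a^{-2.89}\le P_a .
\end{equation}
Let $\xi_a$ be the restriction of $m_a$ to $E_a\setminus\bigcup_{b\ge a+5}E_b$. It is $\cG_a$-measurable. By \eqref{eq:mband} and \eqref{eq:supp},
\begin{equation}\label{eq:trim}
\|m_a-\xi_a\|_2^2\le\frac{L_a^{0.8}}{\sqrt n}\|m_a\|_1+\tau_{a+1}^2P_a\le L_a^{-0.2}+L_a^{-0.6}.
\end{equation}

Fix a residue class $I$ of indices modulo $5$. The vectors $\xi_a$ with $a\in I$ have disjoint supports. Put $\xi=\sum_{a\in I}\xi_a$. Since $\ip{m_a}{\xi_a}=\|\xi_a\|_2^2$, the definition of $m_a$ gives
\begin{equation}\label{eq:self}
\E\|\xi\|_2^2=\E\sum_{a\in I}\ip{Du_a}{\xi_a}.
\end{equation}

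{\bf Step 4: the predictable parts are small.} Let $\Gamma$ be the least number of the form $2^j\rho$, $j\ge0$, with $\Gamma\ge\|\xi\|_2$. Then $\Gamma\le\rho+2\|\xi\|_2$. Since $\|\xi\|_2\le\sqrt r$, the variable $\Gamma$ takes at most $n$ values.

Let $\Xi$ be the set of {\em all} values of the random sequence $(\xi_a/\Gamma)_{a\in I}$. This is a deterministic family. We check that it satisfies the hypotheses of Lemma~\ref{lem:multi} with the numbers $P_a$ and $\gamma_a=\tau_{a+1}/\rho$. Condition (a) follows from \eqref{eq:mband}, and (b) follows from \eqref{eq:supp}. For (c), the tail starting at $a$ is determined by $\Gamma$ and an atom of $\cG_a$. It therefore takes at most $ne^{P_a/2}\le e^{P_a}$ values. Note that
\begin{equation}\label{eq:dud}
\sum_a\tau_{a+1}\sqrt{P_a}=\sum_aL_a^{-0.3}\le2\rho^6 .
\end{equation}

For $\tilde x\in\cX_s$, let $\tilde u=H_1\tilde x$, with pieces $\tilde u_a$. Define
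\[
Z(\eps)=\max_{\tilde x\in\cX_s,\ (\zeta_a)\in\Xi}\ \sum_{a\in I}\ip{D\tilde u_a}{\zeta_a}.
\]
We remove the clipping by contraction. For $(\zeta_a)\in\Xi$ put
\[
\zeta=\sum_a\zeta_a,\qquad\theta^+=\sum_a\tau_{a+1}|\zeta_a|,\qquad\theta^-=\sum_a\tau_a|\zeta_a| .
\]
The supports are disjoint, and $\alpha\,T_t(y)=T_{t|\alpha|}(\alpha y)$ for all real $\alpha,y$. Hence, in each coordinate $i$,
\[
\sum_{a\in I}\tilde u_a(i)\zeta_a(i)=T_{\theta^+(i)}\big(\zeta(i)\tilde u(i)\big)-T_{\theta^-(i)}\big(\zeta(i)\tilde u(i)\big).
\]
The function $T_t(y)$ is $1$-Lipschitz in each of $t\ge0$ and $y$. So the right side is a $\sqrt6$-Lipschitz function of the triple $(\zeta(i)\tilde u(i),\theta^+(i),\theta^-(i))$. By (F2),
\[
\E Z\lesssim\E\max_\Xi\|H_1^\top D\zeta\|_{[s]}+\E\max_\Xi\ip\eps{\theta^+}+\E\max_\Xi\ip\eps{\theta^-}.
\]
The first term is $\cO(\rho+\rho^5)$ by Lemma~\ref{lem:multi} and \eqref{eq:dud}. For the other two, apply (F1) to each $\zeta_a$ separately. They are $\lesssim\sum_a\tau_{a+1}\sqrt{P_a}\le2\rho^6$. Thus $\E Z\lesssim\rho$.

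The function $Z$ is convex. Its Lipschitz constant is at most $\max\|\tilde u\|_\infty\le\kappa\rho$. So (F1) gives $(\E Z_+^2)^{1/2}\lesssim\rho$.

The sum in \eqref{eq:self} is pointwise at most $\Gamma Z$. By the Cauchy--Schwarz inequality,
\[
\E\|\xi\|_2^2\le\E[\Gamma Z_+]\lesssim\rho\Big(\rho+\big(\E\|\xi\|_2^2\big)^{1/2}\Big).
\]
It follows that $(\E\|\xi\|_2^2)^{1/2}\lesssim\rho$. Now add the five residue classes and the errors \eqref{eq:trim}, whose norms sum to $\cO(L_1^{-0.1})=\cO(\rho^2)$. For $\bar m=\sum_am_a$ we obtain $\E\|\bar m\|_2^2\lesssim\rho^2$. By symmetry the same holds for $\bar m'=\sum_am_a'$.

{\bf Step 5: conclusion.} We have
\[
B(\bar u,\bar w)=\Big\langle\sum_ad_a,H\sum_bd_b'\Big\rangle+\ip{\bar m}{HD'\bar w}+\ip{D\bar u-\bar m}{H\bar m'} .
\]
The first term has mean $\cO(\rho)$ by \eqref{eq:inn}. So do the other two, by Step 4 and the bounds $\|\bar u\|_2,\|\bar w\|_2\le1$. \hfill$\square$

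\subsubsection{From expectation to high probability}

Suppose $F(\eps,\eps')$ is convex and $L$-Lipschitz in each argument separately. Apply (F1) in $\eps$, and then to the function $\eps'\mapsto\E_\eps F$. This gives
\begin{equation}\label{eq:hp}
F\le\E F+CL\sqrt{\log n}\qquad\text{with probability at least }1-n^{-\beta-1}/10 .
\end{equation}
A maximum of $|B|$ over pairs of vectors in the unit ball with entries at most $L$ has this property.

{\bf Case 1: $\rho\le n^{-1/200}$.} Here $\rho^{-100}/\sqrt n\ge1$. Proposition~\ref{prop:mod} with $t=t'=1$ gives $\E\max|B(u,w)|\lesssim\rho$. Use \eqref{eq:hp} with $L=\kappa\sqrt{s/n}$. The deviation is $\cO(\rho)$, by \eqref{eq:mu} and $\log n\le200\ell$.

{\bf Case 2: $\rho>n^{-1/200}$.} Expand $B(u,w)=\sum_{a,b=0}^rB(u_a,w_b)$. We partition the pairs $(a,b)$ into four groups.

(i) {\em The pairs with $1\le a,b\le r-1$.} Their sum is bounded in Proposition~\ref{prop:large}.

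(ii) {\em The pairs $(0,0)$, $(0,1)$ and $(1,0)$.} Their sum is
\[
B(T_{\tau_1}u,T_{\tau_2}w)+B(T_{\tau_2}u,T_{\tau_1}w)-B(T_{\tau_1}u,T_{\tau_1}w).
\]
Proposition~\ref{prop:mod} applies to each term, since $\tau_2=\rho^{-22}/\sqrt n$.

(iii) {\em The pairs $(0,b)$ with $2\le b<r$, the pairs $(a,r)$ with $a\le r-2$, and their transposes.} The first two sums have the form $\ip{DT_{\tau_j}u}{Hy}$, with $j=1$ and $j=r-1$ respectively. In both cases $y\in\Sigma_k$ for $k=\lfloor n/L_{j+1}^2\rfloor\ge1$. Lemma~\ref{lem:clip} with $V=H\cX_k$ gives
\[
\E\max_{x\in\cX_s,\,y\in\Sigma_k}|\ip{DT_{\tau_j}u}{Hy}|\lesssim\rho+\tau_j\sqrt{\psi(k)}\lesssim\rho+L_j^{-0.1}\sqrt{\log L_j}\lesssim\rho .
\]
This maximum depends only on $\eps$, and it is convex and $\tau_j$-Lipschitz. The transposed sums are symmetric.

(iv) {\em The pairs $(r-1,r)$, $(r,r-1)$ and $(r,r)$.} Maximality of $r$ gives $L_{r-1}>n^{1/3.63}>n^{0.275}$. By flatness and \eqref{eq:band}, each of these terms is at most
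\[
\frac{\kappa}{\sqrt n}\|u_a\|_1\|w_b\|_1\le\frac{\kappa\sqrt n}{L_{r-1}^2}\le\kappa n^{-0.05}\le\kappa\rho .
\]

Groups (i)--(iii) involve eight maxima. Each has mean $\cO(\rho)$ and satisfies \eqref{eq:hp} with $L=\tau_r\le n^{-1/6}$. Since $n^{-1/6}\sqrt{\log n}\lesssim\rho$, all eight are $\cO(\rho)$ with probability at least $1-n^{-\beta-1}$. A union bound over $s$ completes the proof of Theorem~\ref{thm:up}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:split}: Two orthonormal bases}

Choose $s=\lfloor cn\rfloor$ with $c$ so small that the right side of \eqref{eq:up} is at most $1/2$. If $s=0$, then $n$ is bounded and the claim follows from $\|x\|_1\ge\|x\|_2$.

Otherwise, let $\|x\|_2=1$ and $y=Qx$. Let $T$ and $S$ index the $s$ largest entries of $|x|$ and $|y|$. Then $\|x-x_T\|_2\le\|x\|_1/\sqrt s$, and likewise for $y$. Therefore
\[
1=\ip y{Qx}\le\ip{y_S}{Qx_T}+\|x-x_T\|_2+\|y-y_S\|_2\le\frac12+\frac{\|x\|_1+\|y\|_1}{\sqrt s}.
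\]
Rearranging proves the claim. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:two}: Failure of UP for two blocks}

Index the coordinates by $\mathbb F_2^k$. We use the argument of Szemer\'edi's cube lemma. Let $E_0$ be a set of at least $n/2$ coordinates on which $D$ is constant. Suppose that $E_j\subset E_0$ is a union of cosets of a $j$-dimensional subspace $W_j$, and that $|E_j|\ge n2^{1-2^{j+1}}$. This holds for $j=0$.

If $3\cdot2^j\le k$, then $|E_j|\ge2^{j+1}$. We have
\[
\sum_{h\in\mathbb F_2^k}|E_j\cap(E_j+h)|=|E_j|^2 ,
\]
and the terms with $h\in W_j$ contribute $2^j|E_j|\le|E_j|^2/2$. So some $h\notin W_j$ has $|E_j\cap(E_j+h)|\ge|E_j|^2/2n$. Take this intersection as $E_{j+1}$, and let $W_{j+1}$ be the span of $W_j$ and $h$. This continues the induction.

We obtain an affine subspace $V\subset E_0$ with $|V|>k/3$. The vector $x=H\mathbf 1_V$ has $n/|V|<3n/k$ nonzero entries. Since $H^2=I$, it satisfies $HDHx=HD\mathbf 1_V=\pm x$. \hfill$\square$

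\section{Proofs for Section \ref{sec:rip}}

Let $y_k^*$ denote the $k$-th largest entry of $|y|$, so that $y_k^*\le\|y\|_{[k]}/\sqrt k$. Throughout this section, fix a matrix $Q$ satisfying \eqref{eq:up}. Then
\begin{equation}\label{eq:profile}
\|Qx\|_{[k]},\ \|Q^\top x\|_{[k]}\lesssim\rho(k)\qquad\text{for all }k\text{ and all }x\in\Sigma_k .
\end{equation}

\begin{lemma}\label{lem:sample}
Let $0<p\le m$, and let $k_0$ be the least positive integer with $\psi(k_0)\ge p$. Let $y$ be a fixed unit vector with $\|y\|_{[k]}\lesssim\rho(k)$ for all $k\ge k_0$. Then, with probability at least $1-2e^{-p}$,
\[
\Big|\frac nm\|y_\Omega\|_2^2-1\Big|\lesssim\sqrt{p/m}.
\]
\end{lemma}

\noindent{\em Proof.} Write $y=y'+y''$, where $y''$ holds the $k_0-1$ largest entries. If $k_0\ge2$, then $\psi(k_0)\le2\psi(k_0-1)\le2p$. So $\|y''\|_2^2\lesssim p/n$ in all cases, and $y''$ contributes $\cO(p/m)$.

The remaining entries satisfy $n(y_k^*)^2\le C\log(en/k)$. Hence
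\[
\frac1n\sum_i\exp\Big(\frac{n\,y'(i)^2}{2C}\Big)\le\frac1n\sum_{k=1}^n\sqrt{\frac{en}{k}}\le2\sqrt e .
\]
Thus $n\,y'(i)^2$, for uniform $i$, is subexponential with bounded norm. By Bernstein's inequality, the average of $m$ independent samples is within $\cO(\sqrt{p/m}+p/m)$ of $\|y'\|_2^2$ with probability at least $1-2e^{-p}$. The same bound holds without replacement, because the moment generating function is then no larger \cite[Theorem 4]{Hoeffding}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:rip}: RIP at every sparsity}

Take $p=(5+\beta)\psi(s)\le m$. Then $k_0\ge s$. By \eqref{eq:profile}, Lemma~\ref{lem:sample} applies to $y=Qx$ for every $x\in\cX_s$. Since $\psi(s)\ge\log(en)$, the total failure probability is at most $2e^{4\psi(s)-p}\le n^{-\beta}$.

On the complement, the quadratic form $\|Ax\|_2^2-\|x\|_2^2$ is $\cO(\sqrt{\psi(s)/m})$ in absolute value on $\cX_s$, and hence on $\Sigma_s$. Adding the failure probability of Theorem~\ref{thm:up} proves the theorem. \hfill$\square$

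\subsection{Proof of Theorem \ref{thm:jl}: Dimension reduction}

Take $p=\log(2N/\eta)$, and let $k_0$ be as in Lemma~\ref{lem:sample}. For $k\ge k_0$ and $z\in\cX_k$, write $Q^\top z=z'+z''$, where $z''$ holds the $k$ largest entries. Applying \eqref{eq:profile} at every sparsity $j\ge k$ gives
\[
\|z''\|_2\lesssim\rho(k),\qquad\|z'\|_\infty\lesssim\sqrt{\log(en/k)/n},\qquad\|z'\|_4\lesssim n^{-1/4}.
\]

Consider any fixed set of $N$ unit vectors $v$ and a fresh sign matrix $\tilde D$. We have
\[
\ip{z}{Q\tilde Dv}\le\|z''\|_2+\ip{\tilde\eps}{z'\circ v}.
\]
For each $k\ge k_0$ there are at most $e^{5\psi(k)}$ pairs $(z,v)$. Apply Hoeffding's inequality and a union bound. With probability at least $1-n^{-\beta}$, for all these $v$ and all $k\ge k_0$,
\begin{equation}\label{eq:stage}
\|Q\tilde Dv\|_{[k]}\lesssim\rho(k)\Big(1+\sqrt n\max_{z\in\cX_k}\|z'\circ v\|_2\Big).
\end{equation}

First apply \eqref{eq:stage} to $X$ and $D_1$, using $\|z'\circ x\|_2\le\|z'\|_\infty$. Each $y=QD_1x$ then satisfies
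\[
\|y\|_{[k]}\lesssim\sqrt{k/n}\,\log(en/k)\qquad\text{for }k\ge k_0 .
\]
Write $y=y'+y''$, where $y''$ holds the $k_0$ largest entries. It follows that $\|y'\|_4\lesssim n^{-1/4}$ and $\|y''\|_2\lesssim\sqrt{k_0/n}\,\log(en/k_0)$. So, for $k\ge k_0$ and $z\in\cX_k$,
\[
\sqrt n\,\|z'\circ y\|_2\le\sqrt n\,\big(\|z'\|_4\|y'\|_4+\|z'\|_\infty\|y''\|_2\big)
\lesssim1+\sqrt{k_0/n}\,\log^{3/2}(en/k_0)\lesssim1 .
\]

Now apply \eqref{eq:stage} to these vectors $y$ and to $D_2$. It gives $\|QD_2y\|_{[k]}\lesssim\rho(k)$ for all $k\ge k_0$. Lemma~\ref{lem:sample} applies to each of the $N$ vectors $QD_2y$, with total failure probability $2Ne^{-p}=\eta$. \hfill$\square$

\section{Proof for Section \ref{sec:kc}}

\subsection{Proof of Theorem \ref{thm:kc}: Fast Kashin Compression}

Recall that $n/m=\lambda/(\lambda-1)$. The assumption $m\ge C\log n$ ensures $s\ge1$, and then $n/s\lesssim K_\lambda^2$. Also
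\[
\psi(2s)\le2c_0\Big(2+\log\frac1{2c_0}\Big)m .
\]
For small $c_0$, Theorem~\ref{thm:rip} therefore applies with sparsity $2s$ and $\epsilon=1/4$. On its event, every principal $2s\times2s$ submatrix of $I-A^\top A$ has norm at most $1/4$. Thus
\begin{equation}\label{eq:iht}
\|(I-A^\top A)h\|_{[s]}\le\tfrac14\|h\|_2\qquad\text{whenever $h$ has at most $s$ nonzero entries.}
\end{equation}

{\bf Level.} Run the iteration of Algorithm~\ref{alg} without stopping, and put $h_j=r_j-c_j$. We claim that $\|r_j\|_{[s]}\le4^{-j}\|x\|_2$. This holds for $j=0$. If it holds for $j$, then fewer than $s$ entries of $|r_j|$ exceed $4^{-j}M$. So $h_j$ has fewer than $s$ nonzero entries, and $\|h_j\|_2\le4^{-j}\|x\|_2$. Now \eqref{eq:iht} gives the claim for $j+1$.

Since $UA^\top=0$, we have $Ur_{j+1}=Uh_j$. Hence $x=U\sum_{i\le j}c_i+Uh_j$ for every $j$. In the limit, $x=Ua$ with
\[
a=\sum_{j\ge0}c_j,\qquad\|a\|_\infty\le\tfrac43M .
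\]
This is a representation of level $\frac43\sqrt{n/s}\lesssim K_\lambda$.

{\bf Compression.} We have $\|\hat a\|_\infty\le\sum_j2^j4^{-j}M=2M$, so the signs $\sigma_i$ are well defined. Moreover,
\[
\E\hat a=\sum_j2^j\,\Prob(J\ge j)\,c_j=a .
\]
Therefore $\E\,\cC(x)=Ua=x$. Also $\|\cC(x)\|_2\le2M\sqrt n=2\sqrt{n/s}\,\|x\|_2$ always. The encoder uses $1+2J$ multiplications by $Q$ or $Q^\top$, the decoder uses one, and $\E J=1$.

{\bf Optimality of the level.} Let $U$ be any $d\times n$ tight frame of level $K$. For $y=U^\top x$ and a representation $x=Ua$ of level $K$,
\[
\|y\|_2^2=\|x\|_2^2=\ip ay\le\frac K{\sqrt n}\|y\|_2\|y\|_1 .
\]
These vectors $y$ form a subspace of codimension $m$. The Garnaev--Gluskin theorem \cite{GG}, \cite[Chapter 10]{FR} states that every such subspace contains $y\ne0$ with
\[
\|y\|_2\ge c\min\Big\{1,\sqrt{\log(en/m)/m}\Big\}\|y\|_1 .
\]
Since $m\ge C\log n$, the minimum is the second term. Hence $K\ge c\sqrt{(n/m)\log(en/m)}=cK_\lambda$. \hfill$\square$

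\renewcommand{\refname}{Additional reference}
\begin{thebibliography}{RV}\small
\bibitem[RV]{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. {\em Comm. Pure Appl. Math.}, 2008.
\end{thebibliography}

\end{document}
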